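\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Minimax Rates of Learning a Direction from Ranks\\ for All Sample Sizes and Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner sees $n$ random vectors in $\RR^d$, sorted by an unknown linear score, and must recover the direction of the score. This is the noiseless single-index model with an unknown strictly increasing link. Existing guarantees give an error of order $d/n$, while simulations of permutation quantizers have long suggested an $n^{-2}$ decay. The optimal rate, and the number of samples at which recovery begins, have remained open.

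For Gaussian features we determine the minimax mean squared error, up to absolute constants, for \emph{every} $n$ and $d$. Recovery begins at $n=d$, exactly as when the scores are observed. The transition occupies a window of width $(d\log d)^{1/3}$, in which the risk is of order $d^{-2/3}(\log d)^{1/3}$. Above the window the risk is of order $\frac{d^2}{n^2(n-d)^2}\log\frac{en}{n-d}$. A polynomial-time estimator attains these rates. For $n\ge Cd$, the error bound $O(d/n^2)$ holds under every isotropic log-concave distribution. Consequently $O(d+\sqrt{d/\varepsilon})$ ranked samples suffice to learn a linear ranking, and $O(d+1/\varepsilon)$ ranked and labelled samples suffice to learn a halfspace.
\end{abstract}

\section{Introduction}

In many learning problems the order of the responses can be trusted and their scale cannot. The basic model has features $x_i\in\RR^d$ and responses $y_i=f(\ip{\theta,x_i})$, where both the unit vector $\theta$ and the increasing function $f$ are unknown. It appears as the monotone single-index model \cite{han,isotron}, as learning to rank \cite{clv,jn}, as learning halfspaces with comparisons \cite{klmz,hkl}, and as sensing through an unknown distortion \cite{bouf,fpq}.

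The accuracy attainable in this model has not been determined, even for Gaussian features without noise. Estimators designed for noisy data, such as maximum rank correlation \cite{han,sherman}, sliced inverse regression \cite{li} and least squares \cite{pv}, come with errors that decay like $n^{-1/2}$. Comparing disjoint pairs of samples reduces the problem to learning a halfspace and gives error $O(d/n)$ \cite{bl}. Fast rates for empirical ranking risk minimization have the same order up to logarithms \cite{clv}. These are the best upper bounds that we know of, and they say nothing when $n$ is close to $d$.

Several works indicate that a full ranking is worth much more. Boufounos \cite{bouf} reconstructs signals accurately in experiments, both from expected order statistics and from consistency with the ordering. Nguyen, Goyal and Varshney \cite{fpq} observe in simulations that the mean squared error of frame permutation quantization decays like $n^{-4}$. Ellenberg and Jain \cite{ej} are led to the exponent $-2$ in ordinal embedding by counting near ties. Recent papers study direction recovery in related models, from the index of a largest projection \cite{cllw} and from rankings with an even nuisance term \cite{pxc}.

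Our starting point is the rank-based zeroth-order method of Ye \cite{ye}. It sorts Gaussian perturbations by objective value and subtracts the worst quarter from the best quarter. Ye studies this direction by viewing the sorted directional derivatives as Gaussian order statistics, and relates good weights to their expectations. We apply this view to estimation. A ranking determines the hidden scores up to the fluctuations of the order statistics, and most of these fluctuations lie in a small subspace that is known in advance. Discarding that subspace gives a preconditioner for Ye's direction which makes it minimax optimal when $n$ is comparable to $d$. Our contributions are as follows.
\begin{itemize}
\item Put $m_*=(d\log d)^{1/3}$. For Gaussian features and all $n\ge1$, $d\ge2$, the minimax mean squared error is within absolute constants of
\begin{equation}\label{eq:rate}
\Psi(n,d)=\begin{cases}
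\dfrac{d-n}{d}, & n\le d-m_*,\\[2mm]
\dfrac{m_*}{d}, & |n-d|<m_*,\\[2mm]
\dfrac{d^2}{n^2(n-d)^2}\,\log\dfrac{en}{n-d}, & n\ge d+m_*.
\end{cases}
\end{equation}
The upper bound is attained in polynomial time. The lower bound applies to all estimators, including those that read the responses $y_i$ (Theorem~\ref{thm:main}).
\item For $n\ge Cd$ and a broad class of distributions, \emph{every} direction that reproduces the ranking has error $O(d/n^2)$ (Theorem~\ref{thm:cons}). No design admits a better rate. This proves the $n^{-4}$ mean squared error law for consistent reconstruction from random frames, with its dependence on $d$.
\item We obtain the optimal sample complexity $\Theta(d+\sqrt{d/\varepsilon})$ for learning a linear ranking of Gaussian data. We also show that comparisons reduce the passive sample complexity of halfspaces from order $d/\varepsilon$ to $O(d+1/\varepsilon)$ (Corollaries~\ref{cor:rank} and~\ref{cor:half}).
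\end{itemize}

\section{Notation and Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and $A^+$ for the pseudoinverse. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_k$ is the standard normal density on $\RR^k$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We often use
\begin{equation}\label{eq:normalize}
\norm{v/\norm{v}-\theta}\le2\norm{v-\theta}\qquad\text{for }\norm{\theta}=1,
\end{equation}
where $0/\norm{0}$ stands for any unit vector.

Let $d\ge2$, let $\theta\in S^{d-1}$, and let $x_1,\dots,x_n$ be independent copies of a random vector $x\in\RR^d$. The learner receives these vectors and the permutation for which
$\ip{\theta,x_{(1)}}<\dots<\ip{\theta,x_{(n)}}$.
A unit vector $v$ is \emph{consistent} if $\ip{v,x_{(1)}}\le\dots\le\ip{v,x_{(n)}}$. We work under one of two assumptions.

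\begin{assumption}\label{ass:g}
$x\sim\cN(0,I_d)$.
\end{assumption}

\begin{assumption}\label{ass:s}
There are $\kappa,b>0$ such that, for all orthonormal $u,v\in\RR^d$, the variable $\ip{u,x}$ has a density at most $1/b$, and the pair $(\ip{u,x},\ip{v,x})$ has a density at least $b$ on $[-\kappa,\kappa]^2$.
\end{assumption}

Under Assumption~\ref{ass:s}, constants may depend on $\kappa$ and $b$. The assumption holds with absolute $\kappa,b$ for every isotropic log-concave law (Lemma~\ref{lem:lc}), in particular for the Gaussian. It also holds for the uniform law on $\sqrt d\,S^{d-1}$ when $d\ge3$, by the explicit form of its marginals.

Under Assumption~\ref{ass:g} we define
\[
R(n,d)=\inf_{\hat\theta}\ \sup_{\theta\in S^{d-1}}\EE\|\hat\theta-\theta\|^2 ,
\]
where $\hat\theta\in\RR^d$ is a function of the vectors and their ranking. Lemma~\ref{lem:link} shows that $R(n,d)$ is also the minimax risk of the single-index model with an unknown strictly increasing link.

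Let $X\in\RR^{n\times d}$ have rows $x_{(1)},\dots,x_{(n)}$ and put $t=X\theta$. Under Assumption~\ref{ass:g}, sorting does not affect the components orthogonal to $\theta$. Hence
\begin{equation}\label{eq:dec}
X=t\theta^\top+Z,
\end{equation}
where $t$ is the vector of $n$ standard normal order statistics, and $Z$ is independent of $t$ with i.i.d.\ $\cN(0,I-\theta\theta^\top)$ rows.

\section{Algorithm Description}

Let $\omega\in\RR^n$ be the unit vector proportional to $-1$ on the first $\lfloor n/4\rfloor$ positions, $+1$ on the last $\lfloor n/4\rfloor$ positions, and $0$ elsewhere. Up to sign and scale, $X^\top\omega$ is the equal-weight direction of \cite{ye}. Algorithm~\ref{alg} preconditions this direction when $n<C_0d$, and solves a linear program otherwise. Here $C_0\ge2$ is the constant of Theorem~\ref{thm:cons} for the Gaussian law, and $d_0$ is a sufficiently large absolute constant.

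\begin{algorithm}[h]
\caption{Estimating a Direction from a Ranked Sample}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} the sorted sample $X$.
\IF{$n\ge C_0d$}
\STATE Find $v$ with $\ip{v,x_{(i+1)}-x_{(i)}}\ge1$ for all $i<n$.
\ELSIF{$d\ge d_0$ and $n>d/2$}
\STATE Set $K=\lfloor (n-d)/2\rfloor$ if $n\ge d+m_*$, and $K=\lceil3m_*\rceil$ otherwise.
\STATE Let $\Pi$ be the orthogonal projection onto $U_K^\perp\oplus\mathrm{span}(\omega)$.
\STATE Set $v=(X^\top\Pi X)^+X^\top\omega$.
\ELSE
\STATE Let $v$ be any unit vector.
\ENDIF
\STATE {\bf Output:} $\hat\theta=v/\norm v$.
\end{algorithmic}
\end{algorithm}

The linear program is feasible almost surely, because a large multiple of $\theta$ satisfies it. The subspace $U_K\subset\RR^n$ does not depend on the data. It is designed to contain $t$ almost entirely, and is built as follows.

Number the top $\lceil n/2\rceil$ positions from the top, $i=1,2,\dots$, and put
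\[
H(s)=\Phi^{-1}(1-e^{-s}),\qquad s_i=\sum_{l=i}^n\frac1l .
\]
The number $H(s_i)$ approximates the mean of the $i$-th largest score, in the manner of Blom's scores \cite{blom}. Let $J=\lfloor K/10\rfloor$ and $S=\lceil\log_2((n+1)/J)\rceil$. For $k=1,\dots,S$ put
\[
L_k=(n+1)2^{-k-1},\qquad J_k=\big\lceil J/\sqrt{kS}\,\big\rceil ,
\]
and cut $(L_k,2L_k]$ into $J_k$ equal intervals. A \emph{block} is the set of integers $i\ge J$ in one of these intervals. The blocks partition $\{J,\dots,\lceil n/2\rceil\}$. We take the following vectors, all supported on the top positions:
\begin{enumerate}
\item the coordinate vectors of the positions $i<J$;
\item the vector $(H(s_i))_i$;
\item for each block, the restriction of $(H'(s_i))_i$ to that block.
\end{enumerate}
We take the same vectors on the remaining $\lfloor n/2\rfloor$ positions, numbered from the bottom, and we add $\omega$. Finally, $U_K$ is any fixed subspace of dimension $K+1$ that contains all these vectors. Lemma~\ref{lem:approx} checks that one exists.

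Grouping samples by rank goes back to sliced inverse regression \cite{li}, and Hsing and Carroll \cite{hc} already use slices of two neighbouring points. Here the number of slices is chosen against the surplus $n-d$, since each slice uses up one equation.

\section{Error Analysis and Sample Complexities}

We first collect properties of the sorted sample. We then analyse the preconditioned direction, prove three lower bounds, and combine these results in the main theorems.

\subsection{Events}

\begin{lemma}\label{lem:gamma}
Under Assumption~\ref{ass:g} with $n\ge4$, the variable $\gamma=\ip{t,\omega}$ is positive almost surely, and the event $\cE_1=\{\gamma\ge c\sqrt n\}$ has probability at least $1-e^{-cn}$.
\end{lemma}
\begin{proof}
Let $k=\lfloor n/4\rfloor$. Then $\sqrt{2k}\,\gamma$ is the sum of the $k$ largest scores minus the sum of the $k$ smallest. This is at least the sum of the absolute differences over $k$ fixed disjoint pairs of unsorted scores. So $\gamma>0$ and $\EE\gamma\ge c\sqrt n$. Sorting is $1$-Lipschitz and $\norm\omega=1$, so Gaussian concentration finishes the proof.
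\end{proof}

\begin{lemma}\label{lem:approx}
Under Assumption~\ref{ass:g}, if $n\ge C$ and $n^{1/3}\le K\le n-1$, then $U_K$ is well defined and
\[
\EE\,\mathrm{dist}^2(t,U_K)\le \frac{C\log(en/K)}{K}.
\]
\end{lemma}
\begin{proof}
For large $n$ we have $S\le J$, so each half has at most $\sum_kJ_k\le S+2J\le3J$ blocks. The total number of vectors is thus at most $2(4J+1)+1\le K+1$. By symmetry it suffices to approximate $t$ on the top half.

Let $M=(1-\Phi)/\phi$ be the Mills ratio. Then $H'=M\circ H$ and $M'(z)=zM(z)-1$. For $s\ge1/4$ we have $H(s)\ge-1$. Also $0<zM(z)<1$ and $1-\Phi(z)\ge ce^{-z^2}$ for $z>0$. These facts give
\begin{equation}\label{eq:H}
H'(s)^2\le \frac C{1+s},\qquad |H''(s)|\le C\qquad(s\ge1/4).
\end{equation}
By R\'enyi's representation, the scores in decreasing order are jointly distributed as $H(s_i+D_i)$, where
\[
D_i=\sum_{l=i}^n\frac{E_l-1}{l}
\]
and the $E_l$ are independent standard exponentials. We have $\EE D_i^4\le C/i^2$, and Bernstein's inequality gives $\Pr(|D_i|>1/4)\le2e^{-ci}$. Moreover $s_i\ge\log\frac{n+1}i\ge\log 2$ on the top half.

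Let $\Delta_i=H(s_i+D_i)-H(s_i)-H'(s_i)D_i$. When $|D_i|\le1/4$, Eq.~\eqref{eq:H} gives $|\Delta_i|\le CD_i^2$. Since the fourth powers of all $n$ scores have expected sum $3n$, we also have the crude bound $\EE\Delta_i^4\le Cn$. By Cauchy--Schwarz and $J\ge cn^{1/3}$,
\[
\sum_{i=J}^{\lceil n/2\rceil}\EE\Delta_i^2\le C\sum_{i\ge J}\big(i^{-2}+\sqrt n\,e^{-ci}\big)\le C/J .
\]

Let $i'$ be the first index of the block containing $i$. The space $U_K$ contains a vector that equals $t$ at the positions $i<J$ and equals $H(s_i)+H'(s_i)D_{i'}$ at the other top positions. Its error at such a position is $\Delta_i+H'(s_i)(D_i-D_{i'})$. If $i\in(L_k,2L_k]$, then $s_i\ge k\log2$, so $H'(s_i)^2\le C/k$. Furthermore
\[
\EE(D_i-D_{i'})^2=\sum_{l=i'}^{i-1}l^{-2}\le\frac{L_k/J_k}{L_k^2}=\frac1{J_kL_k}.
\]
There are at most $2L_k$ such indices. The expected squared error is therefore at most
\[
\frac CJ+C\sum_{k=1}^S\frac1{kJ_k}\le\frac CJ+\frac{C\sqrt S}{J}\sum_{k=1}^Sk^{-1/2}\le\frac{CS}{J}\le\frac{C\log(en/K)}K .\qedhere
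\]
\end{proof}

When $n$ is much larger than $d$, the useful part of the ranking is its near ties. The next two lemmas show that there are many near ties and that together they constrain every direction.

\begin{lemma}\label{lem:ties}
Under Assumption~\ref{ass:s}, let $M$ be an integer with $1\le M\le cn$. Let $\cE_2$ be the event that there are $M$ disjoint pairs of samples whose scores lie in $[-\kappa,\kappa]$ and differ, within each pair, by at most $CM/n^2$. Then $\Pr(\cE_2)\ge1-2e^{-cM}$.
\end{lemma}
\begin{proof}
Put $\beta=4\kappa^2b\le1$ and suppose $M\le\beta^2n/80$. Cut $[-\kappa,\kappa]$ into $B=\lfloor\beta^2n^2/(80M)\rfloor\ge n$ equal bins. Each bin has length at most $CM/n^2$ and probability at least $\beta/B$.

Reveal the first $\lfloor n/2\rfloor$ unsorted scores one at a time. At least half of the bins are always empty, so each score occupies a new bin with conditional probability at least $\beta/2$. By Chernoff's bound, at least $\beta n/10$ bins become occupied, except with probability $e^{-cn}$.

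Now reveal the other scores. Whenever one falls in an occupied bin that has not yet been used, form a pair and mark the bin as used. While fewer than $M$ pairs exist, at least $\beta n/20$ bins are available, so each score forms a pair with conditional probability at least $\beta^2n/(20B)$. There are at least $n/2$ trials, and $\beta^2n^2/(40B)\ge2M$. Hence $M$ pairs are formed, except with probability $e^{-M/4}$.
\end{proof}

On $\cE_2$, choose the pairs as a function of the scores alone. Let $z_l$ be the vector of higher score minus the vector of lower score in pair $l$.

\begin{lemma}\label{lem:cover}
Let $\cE_3$ be the event that, for every unit $v\perp\theta$, some $l\le M$ has $\ip{v,z_l}\le-\kappa$. If $M\ge Cd$, then $\Pr(\cE_3\mid\cE_2)\ge1-e^{-cM}$.
\end{lemma}
\begin{proof}
The requirement on $v$ is closed, so it suffices to treat a countable dense set of $v$. Condition on all scores. The samples remain independent, and hence so do $z_1,\dots,z_M$. Given a score in $[-\kappa,\kappa]$, the conditional density of $\ip{v,x}$ is at least $b^2$ on $[-\kappa,\kappa]$. Each of the events $\ip{v,x}\ge\kappa/2$ and $\ip{v,x}\le-\kappa/2$ thus has conditional probability at least $b^2\kappa/2$. It follows that $\ip{v,z_l}\le-\kappa$ has conditional probability at least $q=(b^2\kappa/2)^2$.

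Apply Lemma~\ref{lem:vc} with $s$ a small multiple of $M$. Simultaneously for all $v$, the number of such $l$ is at least $qM-C\sqrt{M(d+s)}>0$.
\end{proof}

\subsection{Analysis of the Preconditioned Direction}

The next lemma quantifies the cost of discarding a subspace. It treats separately the cases in which fewer than $d$ and more than $d$ equations remain.

\begin{lemma}\label{lem:ls}
Let Assumption~\ref{ass:g} hold with $n\ge4$. Let $U\ni\omega$ be a fixed subspace of dimension $K+1$, and let $\Pi$ project onto $U^\perp\oplus\mathrm{span}(\omega)$. Put $N=n-K$ and $\eta=\EE\,\mathrm{dist}^2(t,U)$. Let $\hat\theta$ be the normalization of $v=(X^\top\Pi X)^+X^\top\omega$. Then
\begin{align}
\EE\|\hat\theta-\theta\|^2&\le C\Big(\frac{d-N}{n}+\frac{\eta}{d-N}\Big)&&\text{if }N\le d-3,\label{eq:wide}\\
\EE\|\hat\theta-\theta\|^2&\le C\Big(\frac{\eta}{N-d}+e^{-cn}\Big)&&\text{if }N\ge d+4.\label{eq:tall}
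\end{align}
\end{lemma}
\begin{proof}
Put $A=\Pi X$. Since $\Pi\omega=\omega$, we have $v=A^+\omega$. Let $r$ be the projection of $t$ onto $U^\perp$, so that $\EE\norm r^2=\eta$. Then $a:=A\theta=\gamma\omega+r$ and $\norm a\ge\gamma>0$. Therefore
\begin{equation}\label{eq:err}
\gamma v-\theta=-(I-A^+A)\theta-A^+r .
\end{equation}
By Eq.~\eqref{eq:normalize}, $\|\hat\theta-\theta\|\le2\norm{\gamma v-\theta}$. The complement of $\cE_1$ contributes at most $4e^{-cn}\le C/n$ to the risk. We now condition on a vector $t$ in $\cE_1$, so that $\norm a^2\ge cn$.

Use an orthonormal basis of the range of $\Pi$, and an orthonormal basis of $\RR^d$ that starts with $\theta$. By Eq.~\eqref{eq:dec}, $A=[a,G]$ with $G$ a standard Gaussian $N\times(d-1)$ matrix.

\emph{Case $N\le d-3$.} By Lemma~\ref{lem:wishart},
\[
\EE\norm{(I-A^+A)\theta}^2\le\frac{d-N}{\norm a^2},\qquad
\EE\norm{A^+r}^2\le\EE\, r^\top(GG^\top)^{-1}r=\frac{\norm r^2}{d-N-2},
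\]
where the second bound uses $AA^\top\succeq GG^\top$. Averaging over $t$ proves Eq.~\eqref{eq:wide}.

\emph{Case $N\ge d+4$.} Now $A^+A=I$ almost surely. Let $\Gamma$ project onto the orthogonal complement of the range of $G$. This is a uniformly random subspace of $\RR^N$ of dimension $k=N-d+1\ge5$. The least squares solution $A^+r=(\alpha,\beta)$ is
\[
\alpha=\frac{\ip{\Gamma a,\Gamma r}}{\norm{\Gamma a}^2},\qquad\beta=G^+(r-\alpha a).
\]
For a fixed unit vector $e$, the variable $B=\norm{\Gamma e}^2$ has law $\mathrm{Beta}(k/2,(N-k)/2)$. Thus
\[
\EE B^2\cdot\EE B^{-2}=\frac{k(k+2)}{N(N+2)}\cdot\frac{(N-2)(N-4)}{(k-2)(k-4)}\le\frac{35}3 .
\]
Since $\alpha^2\le\norm{\Gamma r}^2/\norm{\Gamma a}^2$, Cauchy--Schwarz gives $\EE\alpha^2\le4\norm r^2/\norm a^2$.

The matrix $G^\top G$ is independent of $\Gamma$, and the law of $G$ is invariant under left rotations. So $\EE[(GG^\top)^+\mid\Gamma]$ is a multiple of $I-\Gamma$. Taking traces and applying Lemma~\ref{lem:wishart} to $G^\top$ shows that the multiple is $1/(N-d)$. Given $t$, the number $\alpha$ is a function of $\Gamma$. Hence
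\[
\EE\norm\beta^2\le\frac{\EE\norm{r-\alpha a}^2}{N-d}\le\frac{10\norm r^2}{N-d}.
\]
Together with $\norm a^2\ge cn\ge c(N-d)$, this proves Eq.~\eqref{eq:tall}.
\end{proof}

\subsection{Lower Bounds}

In this subsection $\theta$ is uniform on $S^{d-1}$, and $X$ and $t=X\theta$ are \emph{not} sorted. Under Assumption~\ref{ass:g}, Eq.~\eqref{eq:dec} then holds with $t\sim\cN(0,I_n)$ independent of $(\theta,Z)$.

\begin{lemma}\label{lem:values}
If $n<d$, then $R(n,d)\ge(d-n)/d$, even if the scores are revealed.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:post}, given $(X,t)$ the vector $\theta$ is uniform on a sphere of squared radius $\xi/(\xi+\norm t^2)$. Here $\xi\sim\chi^2_{d-n}$ is independent of $\norm t^2\sim\chi_n^2$. The Bayes risk is the mean of this ratio, which is $(d-n)/d$.
\end{proof}

The second bound combines the classical count of linear orderings \cite{cover,jn} with the covering argument of one-bit sensing \cite{jlbb}.

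\begin{lemma}\label{lem:count}
For any fixed distinct $x_1,\dots,x_n$ and any estimator based on their ranking,
\[
\Pr\Big(\|\hat\theta-\theta\|>\tfrac1{4e}\min\{1,d/n^2\}\Big)\ge\tfrac12 .
\]
\end{lemma}
\begin{proof}
Put $D=\max\{n^2,d\}$. The $\binom n2$ hyperplanes $(x_i-x_j)^\perp$ cut the sphere into at most $2(eD/(d-1))^{d-1}$ cells. Once any internal randomness is fixed, $\hat\theta$ is constant on each cell. A ball of radius $\varepsilon<1$ meets the sphere inside a cap of angular radius $\arcsin\varepsilon$, whose normalized measure is at most $\varepsilon^{d-1}/2$. Hence $\Pr(\|\hat\theta-\theta\|\le\varepsilon)\le(eD\varepsilon/(d-1))^{d-1}$. For $\varepsilon=d/(4eD)$ this is at most $1/2$.
\end{proof}

Neither bound detects the window around $n=d$. For this we hide $J$ parameters in the link and reveal almost everything else. What remains is a smooth estimation problem on a sphere of dimension about $J$.

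\begin{lemma}\label{lem:window}
Let $J$ be an integer with $\max\{104|n-d|,\,n^{1/3},\,208\}\le J\le n/20$, and put $\Lambda=\log(n/J)$. Then
\[
R(n,d)\ge\frac{cJ}{n+J^3/\Lambda}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a random link.} Let $h=\sqrt\Lambda/J$ and $I_j=[(j-1)h,jh]$ for $j=1,\dots,J$. Since $\Lambda\le2\log J\le J$, we have $h\le1$, and $\phi$ varies by a factor of at most $e^{h\sqrt\Lambda}\le e$ on each $I_j$. The expected number of scores in $I_j$ satisfies
\[
\ell_j:=n\int_{I_j}\phi\ \ge\ nh\phi(\sqrt\Lambda)=\sqrt{\frac{\Lambda n}{2\pi J}}\ \ge\ 1 .
\]
Let $\tau_j(y)=\mathrm{dist}(y,\RR\setminus I_j)$ be the tent on $I_j$. Draw $a_1,\dots,a_J$, independently of each other and of $(\theta,X)$, from the density $\nu(a)=2\cos^2(\pi a)\mathbf 1\{|a|\le1/2\}$. This density is $C^1$ and has finite Fisher information. The function
\[
F_a(y)=y+\sum_ja_j\tau_j(y)
\]
is increasing, has slopes in $[1/2,3/2]$, and maps each $I_j$ onto itself. We give the learner $y_i=F_a^{-1}(t_i)$ for all $i$. These values determine the ranking.

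The vectors $u_j=(\tau_j(y_i))_{i\le n}$ have disjoint supports, and $t=y+\sum_ja_ju_j$. Let $n_j^+$ and $n_j^-$ count the $y_i$ in the left and right halves of $I_j$. The joint density of $(a,y)$ is
\begin{equation}\label{eq:joint}
\phi_n\Big(y+\sum_ja_ju_j\Big)\prod_j\nu(a_j)(1+a_j)^{n_j^+}(1-a_j)^{n_j^-}.
\end{equation}

\emph{Step 2: many parameters are retained.} Call $j$ \emph{good} if $\norm{u_j}^2\ge\ell_jh^2/400$. This depends only on $y$. A score in the middle half of $I_j$ has $\tau_j(y_i)\ge h/6$. The number of such scores is binomial with mean $\lambda\ge\ell_j/(2e)\ge1/(2e)$. By the Paley--Zygmund inequality it is at least $\lambda/2$ with probability at least $\lambda/(4+4\lambda)\ge1/26$, and in that case $j$ is good. The number $K\le J$ of good indices therefore has $\EE K\ge J/26$, and so
\begin{equation}\label{eq:K}
\Pr(K\ge J/52)\ge1/52 .
\end{equation}
We also reveal $a_j$ for every $j$ that is not good. Let $\cF$ be the $\sigma$-field generated by $y$ and these $a_j$.

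\emph{Step 3: their Fisher information.} Let $Q\in\RR^{n\times K}$ have columns $u_j/\norm{u_j}$ for good $j$. Let $Q'$ be an $\cF$-measurable orthonormal basis of the orthogonal complement. Put $\sigma=Q^\top t$ and $r=Q'^\top t$. The vector $r$ is $\cF$-measurable, and
\[
\sigma_j=\ip{u_j,y}/\norm{u_j}+a_j\norm{u_j}.
\]
Since $\phi_n(t)=\phi_K(\sigma)\phi_{n-K}(r)$, Eq.~\eqref{eq:joint} shows that $\sigma$ has conditional density $\phi_K(\sigma)g(\sigma)$ given $\cF$. Here $g$ is proportional to the product in Eq.~\eqref{eq:joint} over good $j$, so it is $C^1$ with compact support. Define
\[
\cI=\EE\big[\norm{\nabla\log g(\sigma)}^2\,\big|\,\cF\big]=\sum_{j\text{ good}}\frac{\EE[\zeta_j^2\mid\cF]}{\norm{u_j}^2},
\qquad
\zeta_j=\frac{\nu'(a_j)}{\nu(a_j)}+\frac{n_j^+}{1+a_j}-\frac{n_j^-}{1-a_j}.
\]
Given $a$, the last two terms of $\zeta_j$ form a sum of $n$ i.i.d.\ variables $\tau_j'(y_i)/F_a'(y_i)$. Each is bounded by $2$ and is nonzero with probability $\ell_j/n$, so the variance of the sum is at most $4\ell_j$. Its mean is $n\int\tau_j'(y)\phi(F_a(y))\,dy$. Because $\tau_j'$ is $+1$ on one half of $I_j$ and $-1$ on the other, this mean has absolute value at most
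\[
\tfrac12nh\big(\max_{I_j}\phi-\min_{I_j}\phi\big)\le C\ell_jh\cdot(jh).
\]
Thus $\EE\zeta_j^2\le C(\ell_j+\ell_j^2h^2(jh)^2)$. Since $\sum_j\ell_j(jh)^2\le n\int(|z|+h)^2\phi(z)\,dz\le Cn$, we obtain
\begin{equation}\label{eq:I}
\EE\,\cI\le400\sum_{j=1}^J\frac{\EE\zeta_j^2}{\ell_jh^2}\le C\Big(\frac J{h^2}+n\Big)=C\Big(\frac{J^3}\Lambda+n\Big).
\end{equation}

\emph{Step 4: the remaining experiment.} Suppose $K\ge J/52$. Then $p:=d-n+K\ge J/104\ge2$. Split $X$ into
\[
Y=Q'^\top X=r\theta^\top+Q'^\top Z,\qquad A=Q^\top X=\sigma\theta^\top+Q^\top Z .
\]
Every estimator is a function of $(\cF,Y,A)$. The pair $(a,t)$ is independent of $(\theta,Z)$. Given $(a,t,\theta)$, the matrices $Q'^\top Z$ and $Q^\top Z$ are independent, with i.i.d.\ $\cN(0,I-\theta\theta^\top)$ rows. This has two consequences.

First, by Lemma~\ref{lem:post}, given $(\cF,Y)$ we have $\theta=Y^+r+\rho u$, with $u$ uniform on the unit sphere of the $p$-dimensional space $\ker Y$. Moreover $\rho^2=\xi/(\xi+\norm r^2)$, where $\xi\sim\chi^2_p$ given $\cF$.

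Second, given $(\cF,Y,\theta)$, the matrix $A$ has density $\phi_{Kd}(A)\,g(A\theta)$.

Let $e\in\ker Y$ be a unit vector orthogonal to $u$. Then $e\perp\theta$. The derivative of the log-likelihood as $u$ moves in the direction $e$ is $\rho\ip{\nabla\log g(\sigma),Ae}$, and $Ae\sim\cN(0,I_K)$ is independent of $\sigma$. The Fisher information in each tangent direction is therefore $\rho^2\cI$. Project the estimator onto $\ker Y$, divide by $\rho$, and apply Lemma~\ref{lem:vt}. This gives
\begin{equation}\label{eq:cond}
\EE\big[\|\hat\theta-\theta\|^2\,\big|\,\cF,Y\big]\ge\frac14\min\Big\{\rho^2,\ \frac{p-1}{4\cI}\Big\}.
\end{equation}

\emph{Step 5: averaging.} Consider the events $\{\cI>C(n+J^3/\Lambda)\}$, $\{\norm t^2>400n\}$ and $\{p\ge2,\ \xi<cp\}$. For suitable constants each has probability at most $1/400$, by Eq.~\eqref{eq:I}, Markov's inequality and the lower tail of $\chi_p^2$. Remove them from the event in Eq.~\eqref{eq:K}. With probability at least $1/52-3/400>1/100$ we then have
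\[
p-1\ge J/208,\qquad\rho^2\ge cJ/n,\qquad\cI\le C(n+J^3/\Lambda).
\]
Taking expectations in Eq.~\eqref{eq:cond} proves the lemma.
\end{proof}

\subsection{Main Theorems and Sample Complexities}

\begin{theorem}\label{thm:cons}
Let Assumption~\ref{ass:s} hold, and fix $\theta\in S^{d-1}$ and $0<\delta<1$. If $n\ge C(d+\log(1/\delta))$, then with probability at least $1-\delta$ every consistent unit vector $v$ satisfies
\[
\norm{v-\theta}\le C\,\frac{d+\log(1/\delta)}{n^2}.
\]
Moreover, there is $C_0\ge2$ such that for $n\ge C_0d$ every consistent estimator has $\EE\|\hat\theta-\theta\|^2\le Cd^2/n^4$.
\end{theorem}
\begin{proof}
Take $M=\lceil C(d+\log(1/\delta))\rceil$ with $C$ large. By Lemmas~\ref{lem:ties} and~\ref{lem:cover}, $\cE_2\cap\cE_3$ has probability at least $1-\delta$. Work on this event. Write a consistent $v$ as $\alpha\theta+\beta v'$, with $\beta\ge0$ and $v'\perp\theta$ a unit vector. Choose $l$ with $\ip{v',z_l}\le-\kappa$. Consistency gives
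\[
0\le\ip{v,z_l}\le\alpha\ip{\theta,z_l}-\beta\kappa,\qquad\text{where }0<\ip{\theta,z_l}\le CM/n^2 .
\]
Hence $\alpha\ge0$ and $\beta\le CM/(\kappa n^2)$. For $\alpha\ge0$ we have $\norm{v-\theta}\le\sqrt2\beta$, which proves the first claim.

For the second claim, integrate the tail bound over $0<\log(1/\delta)\le cn$, and bound the squared error by $4$ on the remaining event. This gives $Cd^2/n^4+4e^{-cn}\le Cd^2/n^4$.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $d\ge2$,
\[
c\,\Psi(n,d)\le R(n,d)\le C\,\Psi(n,d),
\]
with $\Psi$ as in Eq.~\eqref{eq:rate}. Algorithm~\ref{alg} attains the upper bound. The same bounds hold for the minimax risk of estimating $\theta$ from $(x_i,f(\ip{\theta,x_i}))_{i\le n}$, where $f$ is an unknown strictly increasing function.
\end{theorem}
\begin{proof}
The last claim follows from the others by Lemma~\ref{lem:link}.

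\emph{Upper bound.} If $n\ge C_0d$, then $\Psi\asymp d^2/n^4$ and Theorem~\ref{thm:cons} applies. Let $n<C_0d$. If $d<d_0$ or $n\le d/2$, then $\Psi\ge c$ and there is nothing to prove. In the two remaining cases $n\asymp d$, and for large $d_0$ the chosen $K$ satisfies $n^{1/3}\le K\le n-1$. Lemma~\ref{lem:approx} then gives $\eta\le C\log(en/K)/K$.

If $n<d+m_*$, then $K=\lceil3m_*\rceil$ and $2m_*\le d-N\le(d-n)_++4m_*$. Eq.~\eqref{eq:wide} bounds the risk by
\[
C\Big(\frac{(d-n)_++m_*}{d}+\frac{\log d}{m_*^2}\Big)\le C\Psi,
\]
because $(\log d)/m_*^2=m_*/d$.

If $m:=n-d\ge m_*$, then $K=\lfloor m/2\rfloor$ and $N-d\ge m/2$. Eq.~\eqref{eq:tall} bounds the risk by $C\log(en/m)/m^2\le C\Psi$.

\emph{Lower bound.} Lemma~\ref{lem:values} covers $n\le d-m_*$. Lemma~\ref{lem:count} gives $R\ge c\min\{1,d^2/n^4\}$. This is at least $c\Psi$ when $d<d_0$, and also when $n\ge(1+10^{-4})d$.

It remains to treat $d\ge d_0$ and $d-m_*<n<(1+10^{-4})d$. Put $m=\max\{|n-d|,m_*\}$ and $J=\lceil104m\rceil$. For large $d_0$ the conditions of Lemma~\ref{lem:window} hold. We have $\Lambda\asymp\log(en/m)$ and $J^3/\Lambda\ge m_*^3/\log n\ge cn$. Therefore
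\[
R(n,d)\ge\frac{c\Lambda}{J^2}\ge\frac{c\log(en/m)}{m^2}.
\]
For $n\ge d+m_*$ the right side has order $\Psi$. For $|n-d|<m_*$ it has order $(\log d)/m_*^2=m_*/d=\Psi$.
\end{proof}

We now translate these results into prediction guarantees. The \emph{ranking error} of a rule is the probability that it orders two fresh samples differently from $\theta$.

\begin{corollary}\label{cor:rank}
Let $x$ be isotropic log-concave and $0<\varepsilon\le c$. A ranked sample of size $C(d+\sqrt{d/\varepsilon})$ suffices to reach expected ranking error $\varepsilon$ in polynomial time. For Gaussian $x$, every learner that reaches this error for all $\theta$ needs $c(d+\sqrt{d/\varepsilon})$ samples.
\end{corollary}
\begin{proof}
For independent copies $x,x'$, the vector $(x-x')/\sqrt2$ is isotropic and log-concave. By Lemma~\ref{lem:lc}, the ranking error of a unit vector $v$ is at most $C\norm{v-\theta}$. The upper bound follows from Theorem~\ref{thm:cons}.

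For Gaussian $x$, the ranking error of $v$ is its angle with $\theta$ divided by $\pi$. Replace the learner's rule by a linear rule whose disagreement with it is within $\varepsilon$ of the smallest possible. By the triangle inequality this yields a unit vector with $\EE\|\hat\theta-\theta\|\le3\pi\varepsilon$, and hence $\EE\|\hat\theta-\theta\|^2\le6\pi\varepsilon$. Lemma~\ref{lem:count} forces $n\ge c\sqrt{d/\varepsilon}$, and Lemma~\ref{lem:values} forces $n\ge d/2$.
\end{proof}

\begin{corollary}\label{cor:half}
Let $x$ be isotropic log-concave and let the labels be $\mathbf 1\{\ip{\theta,x}\ge s\}$, with $\theta$ and $s$ unknown. From $n\ge C(d+1/\varepsilon)$ labelled samples and their ranking by $\ip{\theta,x}$, one can find in polynomial time a halfspace with error at most $\varepsilon$, with probability at least $9/10$.
\end{corollary}
\begin{proof}
Compute a consistent unit vector $v$ from the first half of the sample. By Theorem~\ref{thm:cons} and Lemma~\ref{lem:lc}, with probability $0.99$ the classifier $\mathbf 1\{\ip{v,x}\ge s\}$ has error at most $Cd/n^2\le1/(100n)$. In that case it labels the whole second half correctly with probability at least $0.99$. Choose any threshold on $\ip{v,x}$ that fits the second half.

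With probability $0.99$, the second half contains a point within probability mass $C/n$ of $s$ on each side of $s$ that has more mass than this. The chosen threshold then differs from $s$ on mass at most $C/n$. Its total error is at most $C/n\le\varepsilon$.
\end{proof}

With labels alone, order $d/\varepsilon$ samples are necessary even for Gaussian features \cite{long}. Hopkins, Kane and Lovett \cite{hkl} obtain $\widetilde O(d/\varepsilon)$ passive samples with comparisons, under the stronger requirement that the learner abstain rather than err.

\subsection{Discussion}

\paragraph{How much is lost by seeing only ranks?}
With the scores in hand, the minimax risk is exactly $(d-n)_+/d$. It is attained by $X^+t$ and matched by Lemma~\ref{lem:values}. Theorem~\ref{thm:main} shows that ranks lose only a constant factor for $n\le d-m_*$, and that the risk vanishes as $d\to\infty$ precisely when $\liminf n/d\ge1$. At $n=(1+\epsilon)d$, for any fixed $\epsilon>0$, the root mean squared error is already of order $1/d$. The loss inside the window is not caused by irregular links. Lemma~\ref{lem:window} uses only links with slopes in $[2/3,2]$, and it allows the learner to read the responses.

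\paragraph{Where does the window come from?}
Take $n=d$. Discarding $K$ equations leaves $K$ directions undetermined, which costs $K/d$. The fluctuations that remain cost $(\log d)/K^2$. The two terms balance at $K=m_*$. The logarithm is the squared length of the range of the Gaussian scores, and Lemma~\ref{lem:window} shows that it cannot be removed.

\paragraph{Do the weights matter?}
By Eq.~\eqref{eq:dec}, the plain direction $X^\top\omega$ has error of order $\min\{1,\sqrt{d/n}\}$, and no other fixed weights improve this order. In Lemma~\ref{lem:ls}, the weights enter only through $\omega\in U$ and the event $\cE_1$. The gain comes from the preconditioner, which is where the expected order statistics are used.

\paragraph{What is not covered?}
All results assume an exact ranking and a direction fixed before the sample is drawn. The rates for $n<C_0d$ are proved only for Gaussian features. For frame permutation quantization, Theorem~\ref{thm:cons} covers reconstructions that satisfy all order constraints, with random unit-norm frames in dimension $d\ge3$. It does not analyse the recursive projection algorithm simulated in \cite{fpq}.

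\section{Conclusion}

We have determined the minimax risk of the noiseless monotone single-index model with Gaussian features for all sample sizes and dimensions. Near $n=d$ the risk is governed by the slow fluctuations of the order statistics, and a preconditioned rank-weighted sum is optimal. For large $n$ it is governed by near ties, and every consistent direction is optimal under a broad class of distributions. Extending the description of the window to other feature distributions, to sparse directions and to slightly noisy rankings remains open.

\begin{thebibliography}{99}\small
\bibitem{bl} M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. \emph{COLT}, 2013.
\bibitem{blom} G. Blom. \emph{Statistical Estimates and Transformed Beta-Variables}. Almqvist \& Wiksell, 1958.
\bibitem{bouf} P. Boufounos. Reconstruction of sparse signals from distorted randomized measurements. \emph{ICASSP}, 2010.
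\bibitem{cllw} J. Chen, H. Li, A. Liu and K. Wei. Direction recovery from maximum-intensity indices of random projections. arXiv:2612.10821, 2026.
\bibitem{clv} S. Cl\'emen\c{c}on, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.}, 36, 2008.
\bibitem{cover} T. Cover. The number of linearly inducible orderings of points in $d$-space. \emph{SIAM J. Appl. Math.}, 15, 1967.
\bibitem{ej} J. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.
\bibitem{gl} R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{gst} N. Gravin, E. Sun and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. \emph{FOCS}, 2023.
\bibitem{han} A. Han. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{J. Econometrics}, 35, 1987.
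\bibitem{hkl} M. Hopkins, D. Kane and S. Lovett. The power of comparisons for actively learning linear classifiers. \emph{NeurIPS}, 2020.
\bibitem{hc} T. Hsing and R. Carroll. An asymptotic theory for sliced inverse regression. \emph{Ann. Statist.}, 20, 1992.
\bibitem{jlbb} L. Jacques, J. Laska, P. Boufounos and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{jn} K. Jamieson and R. Nowak. Active ranking using pairwise comparisons. \emph{NIPS}, 2011.
\bibitem{isotron} A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem{klmz} D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem{klt} A. Klivans, P. Long and A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. \emph{RANDOM}, 2009.
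\bibitem{li} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 86, 1991.
\bibitem{long} P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Trans. Neural Networks}, 6, 1995.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{muir} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{fpq} H. Nguyen, V. Goyal and L. Varshney. Frame permutation quantization. \emph{Appl. Comput. Harmon. Anal.}, 31, 2011.
\bibitem{pxc} Z. Pan, Y. Xia and C. S. Chan. When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv:2611.26055, 2026.
\bibitem{pv} Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
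\bibitem{sherman} R. Sherman. The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica}, 61, 1993.
\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ye} H. Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv preprint, December 2025.
\end{thebibliography}

\appendix

\section{Probability Tools}

\begin{lemma}\label{lem:wishart}
Let $G$ be a standard Gaussian $N\times q$ matrix and let $a\in\RR^N$ be fixed. If $q\ge N+2$, then $\EE(GG^\top)^{-1}=I/(q-N-1)$. If $q\ge N$ and $A=[a,G]$, then $\norm{(I-A^+A)e_1}^2$ is distributed as $\xi/(\xi+\norm a^2)$ with $\xi\sim\chi^2_{q-N+1}$.
\end{lemma}
\begin{proof}
For $a\ne0$, the variable $\xi=\norm a^2/(a^\top(GG^\top)^{-1}a)$ has law $\chi^2_{q-N+1}$ \cite[Theorem 3.2.12]{muir}. The first claim follows from $\EE[1/\chi_k^2]=1/(k-2)$. For the second, the Sherman--Morrison formula gives
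\[
\norm{(I-A^+A)e_1}^2=1-a^\top(aa^\top+GG^\top)^{-1}a=\frac1{1+a^\top(GG^\top)^{-1}a}.
\]
If $a=0$, both sides of the claim equal $1$.
\end{proof}

\begin{lemma}\label{lem:vc}
Let $z_1,\dots,z_M\in\RR^d$ be independent and let $\mathcal H$ be a countable family of halfspaces. For $s>0$, with probability at least $1-e^{-s}$,
\[
\sup_{B\in\mathcal H}\Big|\sum_l\big(\mathbf 1\{z_l\in B\}-\Pr(z_l\in B)\big)\Big|\le C\sqrt{M(d+s)} .
\]
\end{lemma}
\begin{proof}
Halfspaces have VC dimension $d+1$. Symmetrization and Dudley's inequality bound the expectation by $C\sqrt{Md}$ \cite[Section 8.3]{versh}. Neither step requires identical distributions. The bounded differences inequality gives the tail.
\end{proof}

\begin{lemma}\label{lem:lc}
Every isotropic log-concave law satisfies Assumption~\ref{ass:s} with absolute constants. Moreover, for unit vectors $v,\theta$ and any $s\in\RR$, the halfspaces $\{\ip{v,x}\ge s\}$ and $\{\ip{\theta,x}\ge s\}$ disagree with probability at most $C\norm{v-\theta}$.
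\end{lemma}
\begin{proof}
Marginals of such a law are isotropic and log-concave. One-dimensional marginals have density at most $1$, and two-dimensional marginals have density at least $c$ on the disc of radius $1/9$ \cite[Lemma 5.5 and Theorem 5.14]{lv}. This proves the first claim.

Two-dimensional marginals also have density at most $Ce^{-c\norm z}$ \cite{klt}. Work in a plane containing $v$ and $\theta$, and let $\alpha$ be their angle. On the circle of radius $\varrho$, the two halfspaces disagree on arcs of total length at most $2\alpha\varrho$. Integrating over $\varrho$ proves the second claim.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}\label{lem:post}
Let $\theta$ be uniform on $S^{d-1}$, let $N<d$, and fix $r\in\RR^N$. Let $Y=r\theta^\top+Z$, where given $\theta$ the rows of $Z$ are i.i.d.\ $\cN(0,I-\theta\theta^\top)$. Then, given $Y$, we have $\theta=Y^+r+\rho u$, with $\rho^2=1-\norm{Y^+r}^2$ and $u$ uniform on the unit sphere of the $(d-N)$-dimensional space $\ker Y$. Furthermore, $\rho^2$ is distributed as $\xi/(\xi+\norm r^2)$ with $\xi\sim\chi^2_{d-N}$.
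\end{lemma}
\begin{proof}
We may take $(\theta,Y)=(Oe_1,Y_0O^\top)$, where $Y_0=[r,G]$, the matrix $G$ is standard Gaussian, and $O$ is an independent Haar orthogonal matrix. Almost surely $Y$ has rank $N$. Since $Y\theta=r$, the component of $\theta$ in the row space of $Y$ is $Y^+r$. Given $(Y_0,Y)$, the map $O$ is determined on the row space of $Y_0$, and restricts to a uniformly random isometry from $\ker Y_0$ to $\ker Y$. So $u$ is uniform. Finally $\rho=\|(I-Y_0^+Y_0)e_1\|$, and Lemma~\ref{lem:wishart} gives its law.
\end{proof}

The next lemma is a spherical form of the van Trees inequality \cite{gl}.

\begin{lemma}\label{lem:vt}
Let $u$ be uniform on $S^{p-1}$ with $p\ge2$. Let an observation $A$ have a density $L(A\mid u)$ that is $C^1$ in $u$. Suppose that the spherical gradient satisfies $\EE\norm{\nabla_u\log L}^2\le(p-1)\mathcal J$. Then every estimator $\hat u(A)\in\RR^p$ satisfies
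\[
\EE\norm{\hat u-u}^2\ge\frac14\min\Big\{1,\frac{p-1}{4\mathcal J}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $T=\hat u/\norm{\hat u}$ and $\varepsilon^2=\EE\norm{T-u}^2$. By Eq.~\eqref{eq:normalize}, $\varepsilon^2\le4\,\EE\norm{\hat u-u}^2$. For fixed $A$, the tangent field $u\mapsto T-\ip{T,u}u$ has spherical divergence $-(p-1)\ip{T,u}$ and norm at most $\norm{T-u}$. Integrate by parts on the sphere, noting that $\nabla_uL=0$ wherever $L=0$, and then integrate over $A$. This gives
\[
(p-1)\,\EE\ip{T,u}=\EE\ip{\nabla_u\log L,\ T-\ip{T,u}u}\le\sqrt{(p-1)\mathcal J}\;\varepsilon .
\]
If $\varepsilon\le1$, then $\EE\ip{T,u}=1-\varepsilon^2/2\ge1/2$, and so $\varepsilon^2\ge(p-1)/(4\mathcal J)$.
\end{proof}

The last lemma uses the standard Ramsey reduction from values to comparisons. See \cite{gst} for indistinguishable order statistics of the kind constructed here.

\begin{lemma}\label{lem:link}
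Under Assumption~\ref{ass:g}, the minimax squared error of estimating $\theta$ from $(x_i,f(\ip{\theta,x_i}))_{i\le n}$, over all $\theta\in S^{d-1}$ and all strictly increasing $f$, equals $R(n,d)$.
\end{lemma}
\begin{proof}
The responses determine the ranking, so this risk is at most $R(n,d)$. For the converse, fix $0<\varepsilon<1/2$. Choose a bounded interval and cut it into $N\ge n$ equal half-open cells, so that the $n$ scores fall in distinct cells with probability at least $1-\varepsilon$.

We claim that for large $M$ there is a random increasing map $g:[N]\to[M]$ such that the laws of the images $g(S)$, over all $n$-element sets $S\subset[N]$, are within $\varepsilon$ of each other in total variation. Consider the zero-sum game in which one player chooses $g$, the other chooses $[0,1]$-valued functions $T_{S,S'}$ on the $n$-element subsets of $[M]$, and the payoff is
\[
\sum_{S,S'}\big(T_{S,S'}(g(S))-T_{S,S'}(g(S'))\big).
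\]
Given the functions, colour each $n$-element subset of $[M]$ by their finely rounded values. The number of colours depends only on $n,N,\varepsilon$. For large $M$, Ramsey's theorem gives a monochromatic set of size $N$, and the map $g$ that enumerates it has payoff at most $\varepsilon$. By the minimax theorem, some random $g$ has expected payoff at most $\varepsilon$ against all choices of the functions. This proves the claim.

For a point in cell $k$ at relative position $s\in[0,1)$, let $f$ take the value $g(k)+V_k+\varepsilon s$, where the $V_k$ are independent and uniform on $[0,1-\varepsilon]$. Extend $f$ to a strictly increasing function on $\RR$. Whenever the scores lie in distinct cells, the law of the sorted responses is within $(2n+1)\varepsilon$ in total variation of one fixed law $\lambda$.

Take any estimator that reads the responses. We may assume that it takes values in the unit ball, so its loss is at most $4$. Feed it responses drawn from $\lambda$ and assigned according to the ranking. For every $\theta$, the risk of this rank-based estimator exceeds the worst-case risk of the original by at most $4(2n+2)\varepsilon$. Its randomization can be removed by Jensen's inequality. Letting $\varepsilon\to0$ completes the proof.
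\end{proof}

\end{document}
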